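# A Short Proof of Safety for Statistical Model Predictive Shielding

Claude

*Autonomous unpublished manuscript*

Abstract—**Statistical model predictive shielding (SMPS) lets a learned policy act only when sampled simulations show that a backup policy could recover afterwards. Bastani, Li, and Xu state that with probability $1-\delta$ over the samples, the robot stays safe forever with probability $1-\epsilon$ over the disturbances. We give a short, self-contained proof of this guarantee from every initial state, with the original sample sizes and constants. It consists of two inequalities about a single quantity, and it closes a gap in the original argument. We also show that the initial state must be fixed before the samples are drawn, as it is in the original proof. With the opposite order, which the printed definitions suggest, the statement is false.**

## I. Introduction

Policies trained by reinforcement learning are hard to verify, which makes them risky to deploy on robots. *Model predictive shielding (MPS)* [1, 6] avoids verifying the learned policy $\hat\pi$. Before each action, it asks whether a *backup policy* $\pi_{\text{backup}}$ could still bring the robot to a safe invariant set, and it overrides $\hat\pi$ if the answer is no.

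For stochastic dynamics, Bastani, Li, and Xu [2] answer this question by simulation; the resulting algorithm is *statistical MPS (SMPS)*. Their main result [2, Theorem IV.4] is an infinite-horizon guarantee with two nested probabilities: an outer one over the simulated disturbances, and an inner one over the real disturbances. Their proof uses five lemmas. It (i) introduces an ideal shield whose test never errs, (ii) proves that shield safe using a sequence of recurrent sets, and (iii) argues by induction that SMPS follows the ideal trajectory.

*a) Contributions:* We analyze SMPS directly, with no ideal shield, recurrent sets, or comparison of trajectories (Theorem IV.2). We define the average risk $r_t$ that the shield accepts on step $t$, and show that (i) the probability of ever being unsafe is at most $\sum_t r_t$, and (ii) $r_t$ exceeds its budget $\epsilon_t$ with probability at most $\delta_t$. The only tools are the union bound and the inequalities of Jensen and Markov. Appendix A contains the whole proof. Separately, Section V settles where the quantifier over initial states can be placed.

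*b) Example:* Consider a quadcopter flying in gusty wind. Fix the simulated gusts that SMPS uses, and repeat the flight many times. The real wind takes the quadcopter to a different state on step $t$ of each flight, and the fixed simulations may wrongly approve some of these states. Thus, we cannot count on the test being right on every flight. Instead, we bound the risk that it lets through on average.

## II. Background & Related Work

The closest work is the original proof [2, Appendix A]. Our first inequality condenses its Lemmas A.2–A.4, and the idea of looking back from a violation to the last certified step comes from its Lemma A.3.

The rest of that proof cannot simply be shortened, for two reasons. First, its Lemma A.5 needs the sampled test to agree with the ideal test with high probability, but the test controls only false approvals. A state whose recovery fails with probability exactly $\epsilon_t$ is always approved by the ideal shield, yet SMPS approves it with probability at most $\delta_t$. Second, the event in that lemma is constructed for one sequence of real disturbances, but is then used for all of them at once. Our second inequality replaces this part of the argument.

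Several later works give related guarantees. In [4, Theorem 3.1], the shield tests recoverability exactly, so there is no outer probability. For finite Markov decision processes, [5] treats both exact tests and tests based on an estimated model, summing per-step error probabilities for the latter. The guarantee in [3, Theorem 1] concerns one invocation of a sampling-based filter, and a remark there refers to a union bound for the closed loop. We know of no other proof of the nested guarantee with the sample sizes of [2].

Finally, applying Jensen's inequality, exchanging two expectations, and applying Markov's inequality is a standard pattern in PAC-Bayesian analysis [8]; see, e.g., [7]. A similar problem arises when averaging dependent $p$-values [9]. We borrow this pattern, but use no result from these works. What we add is a choice of exponent for which it loses nothing.

## III. Problem Formulation

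We use the setting of [2]. The state evolves as $x_{t+1}=f(x_t,u_t,w_t)$, where $x_t\in\mathcal X$, $u_t\in\mathcal U$, and the disturbances $\vec w=(w_0,w_1,\dots)$ are i.i.d. with law $\mathcal P_{\mathcal W}$ on $\mathcal W$. We are given policies $\hat\pi,\pi_{\text{backup}}:\mathcal X\to\mathcal U$, and sets of initial, invariant, and safe states
$$\mathcal X_0\subseteq\mathcal X_{\text{inv}}\subseteq\mathcal X_{\text{safe}}\subseteq\mathcal X .$$
All sets and maps are measurable.

**Assumption III.1.** For all $x\in\mathcal X_{\text{inv}}$ and $w\in\mathcal W$, we have $f(x,\pi_{\text{backup}}(x),w)\in\mathcal X_{\text{inv}}$.

This is Assumption IV.1 of [2]. We do not need the Lipschitz and boundedness conditions that [2] uses to construct $\mathcal X_{\text{inv}}$.

**Definition III.2.** A possibly time-dependent policy is *$\epsilon$-safe from $x_0$* if its trajectory from $x_0$ satisfies
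$$\mathbb P_{\vec w}(x_t\in\mathcal X_{\text{safe}}\text{ for all }t\ge0)\ge1-\epsilon .$$

## IV. Statistical MPS

We now recall the algorithm of [2], which has parameters $N\ge1$ and $\epsilon,\delta\in(0,1]$. The *rollout* from $x$ under disturbances $v_0,v_1,\dots$ uses $\hat\pi$ once and $\pi_{\text{backup}}$ thereafter:
$$y_1=f(x,\hat\pi(x),v_0),\qquad y_{j+1}=f(y_j,\pi_{\text{backup}}(y_j),v_j)\quad(j\ge1).$$

**Definition IV.1.** Given $\vec v\in\mathcal W^{N+1}$, a state $x$ is *$\vec v$-recoverable* if, for some $\tau\in\{1,\dots,N\}$, we have $x,y_1,\dots,y_\tau\in\mathcal X_{\text{safe}}$ and $y_\tau\in\mathcal X_{\text{inv}}$.

For $t\ge0$, let
$$\epsilon_t=\frac{6\epsilon}{\pi^2(t+1)^2},\qquad \delta_t=\frac{6\delta}{\pi^2(t+1)^2},\qquad K_t=\left\lceil\frac{\log(1/\delta_t)}{\log(1/(1-\epsilon_t))}\right\rceil ,$$
so that
$$\sum_{t\ge0}\epsilon_t=\epsilon,\qquad\sum_{t\ge0}\delta_t=\delta,\qquad(1-\epsilon_t)^{K_t}\le\delta_t. \tag{1}$$
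On step $t$, SMPS draws a batch $\alpha_t$ of $K_t$ i.i.d. samples from $\mathcal P_{\mathcal W}^{N+1}$, independently of $\vec w$ and of the other batches. It then takes the action
$$\pi_{\text{shield}}(x,t)=\begin{cases}\hat\pi(x)&\text{if $x$ is $\vec v$-recoverable for every $\vec v$ in $\alpha_t$}\\ \pi_{\text{backup}}(x)&\text{otherwise.}\end{cases}$$
In the first case, we say that it *approves* $x$. Once $\vec\alpha=(\alpha_0,\alpha_1,\dots)$ is fixed, $\pi_{\text{shield}}$ is a deterministic policy. The main theorem of [2] takes the following form; see Appendix A for our proof.

**Theorem IV.2.** *For all $\epsilon,\delta\in(0,1]$ and every $x_0\in\mathcal X_0$,*
$$\mathbb P_{\vec\alpha}(\pi_{\text{shield}}\text{ is $\epsilon$-safe from }x_0)\ge1-\delta .$$

Intuitively, every violation can be blamed on the last approval before it. A state whose recovery fails with probability $q$ is approved with probability $(1-q)^{K_t}$. Thus, the $m$th moment of the approved risk is at most $\max_q q^m(1-q)^{K_t}$. We choose $m$ so that this maximum is attained at $q=\epsilon_t$, and Markov's inequality then returns exactly the quantity $(1-\epsilon_t)^{K_t}$ in (1).

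**Remark IV.3.** A union bound over false approvals is not a substitute for this moment bound. It shows that their total probability is at most $\delta$ only on average over $\vec\alpha$. Markov's inequality then gives a weaker result, such as $(\epsilon+\sqrt\delta)$-safety with probability $1-\sqrt\delta$.

## V. Initial States

The proof in [2] starts by fixing $x_0$, as Theorem IV.2 does. However, [2, Definition III.1] includes "for all $x_0\in\mathcal X_0$" in the meaning of $\epsilon$-safe. Read literally, the theorem printed there therefore says that
$$\mathbb P_{\vec\alpha}(\pi_{\text{shield}}\text{ is $\epsilon$-safe from every }x_0\in\mathcal X_0)\ge1-\delta. \tag{2}$$
This version allows $x_0$ to be chosen after inspecting $\vec\alpha$. When $\vec\alpha$ consists of the samples, as in [2, Lemma A.1], it is false.

**Proposition V.1.** *For all $\epsilon,\delta\in(0,1)$, there is a system for which the probability in (2) is zero. It satisfies Assumption III.1, its disturbances are bounded, and $f$, $\nabla_xf$, and $\nabla_uf$ are Lipschitz on $\mathcal X_{\text{safe}}\times\mathcal U\times\mathcal W$.*

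The obstruction lies in how runs from different initial states share their randomness, which has no effect on any single run. If $\vec\alpha$ is instead read as an abstract random seed, then (2) can be made to hold as printed.

**Proposition V.2.** *The decisions of SMPS can be generated from seeds $\vec\alpha\in[0,1]^\infty$ so that (i) for every $x_0$ and $\vec w$, the law of the trajectory is unchanged, and (ii) inequality (2) holds.*

We prove both propositions in Appendix B. Neither is needed for Theorem IV.2.

## VI. Conclusion

We have derived the safety guarantee of SMPS, with its original constants, from a union bound and one moment estimate. For the actual samples, the guarantee holds from each initial state but not from all of them at once. A natural next question is how many more samples the simultaneous guarantee requires for structured classes of dynamics.

## Appendix A: Proof of Theorem IV.2

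Fix $x_0\in\mathcal X_0$, and let $x_0,x_1,\dots$ be the trajectory of $\pi_{\text{shield}}$. Let $a_t\in\{0,1\}$ indicate that $x_t$ is approved on step $t$. Let $p(x)$ be the probability that $x$ is not $\vec v$-recoverable for $\vec v\sim\mathcal P_{\mathcal W}^{N+1}$. Define
$$r_t=\mathbb E_{\vec w}[a_t\,p(x_t)],$$
which is a function of $\vec\alpha$. We show that
$$\mathbb P_{\vec w}(x_s\notin\mathcal X_{\text{safe}}\text{ for some }s)\le\sum_{t\ge0}r_t\qquad\text{for every }\vec\alpha, \tag{3}$$
$$\mathbb P_{\vec\alpha}(r_t>\epsilon_t)\le\delta_t\qquad\text{for every }t. \tag{4}$$
These imply the theorem. By (4) and a union bound, with probability at least $1-\delta$ we have $r_t\le\epsilon_t$ for all $t$, in which case the sum in (3) is at most $\epsilon$.

*Proof of (3):* Suppose $x_s\notin\mathcal X_{\text{safe}}$. Since $\pi_{\text{backup}}$ alone would keep the robot in $\mathcal X_{\text{inv}}$, there is a last $t<s$ with $a_t=1$. Then $x_s$ lies on the rollout from $x_t$ under $w_t,w_{t+1},\dots$. A rollout that safely reaches $\mathcal X_{\text{inv}}$ is safe forever, so $x_t$ is not $(w_t,\dots,w_{t+N})$-recoverable. Thus, every violation implies one of the events
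$$E_t=\{a_t=1\text{ and $x_t$ is not $(w_t,\dots,w_{t+N})$-recoverable}\}.$$
For fixed $\vec\alpha$ and $t$, both $x_t$ and $a_t$ depend only on $w_0,\dots,w_{t-1}$, so $\mathbb P_{\vec w}(E_t)=r_t$. A union bound gives (3). ∎

*Proof of (4):* Let $K=K_t$ and $m=K\epsilon_t/(1-\epsilon_t)$. On $[0,1]$, the function $q^m(1-q)^K$ is largest at $q=m/(m+K)=\epsilon_t$. Also,
$$r_t^m\le\mathbb E_{\vec w}[a_t\,p(x_t)^m].$$
For $t=0$, this is an equality, since $a_0$ and $x_0$ do not depend on $\vec w$. For $t\ge1$, it is Jensen's inequality, since $\delta_t<1/4$ gives
$$m\ge K\log\Big(1+\frac{\epsilon_t}{1-\epsilon_t}\Big)=K\log\frac1{1-\epsilon_t}\ge\log\frac1{\delta_t}>1 .$$
Finally, the batch $\alpha_t$ is independent of $x_t$, so $\mathbb P_{\vec\alpha,\vec w}(a_t=1\mid x_t)=(1-p(x_t))^K$. By Markov's inequality,
$$\mathbb P_{\vec\alpha}(r_t>\epsilon_t)\le\frac{\mathbb E_{\vec\alpha,\vec w}[a_t\,p(x_t)^m]}{\epsilon_t^m}=\frac{\mathbb E_{\vec\alpha,\vec w}[p(x_t)^m(1-p(x_t))^K]}{\epsilon_t^m}\le(1-\epsilon_t)^K\le\delta_t .\qquad∎$$

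## Appendix B: Proofs of Propositions V.1 and V.2

*Proof of Proposition V.1:* Let $\mathcal X=\mathbb R^{K_0+1}$, with standard basis $e_1,e_2,\dots$, and let $\mathcal U=\mathbb R$. Take each of $\mathcal X_0$, $\mathcal X_{\text{inv}}$, $\mathcal X_{\text{safe}}$, and $\mathcal W$ to be the closed unit ball of $\mathbb R^{K_0+1}$, and take $\mathcal P_{\mathcal W}$ to be uniform. Define
$$f(x,u,w)=u\,e_1+\langle x,w\rangle\,e_2,\qquad\hat\pi\equiv1,\qquad\pi_{\text{backup}}\equiv0 .$$
Assumption III.1 holds since $|\langle x,w\rangle|\le1$ on the ball. The Lipschitz conditions hold since $f$ is the sum of a linear term in $u$ and a bilinear term in the bounded variables $x,w$.

The action $\hat\pi(x)$ leads to $e_1+\langle x,w\rangle e_2$, which lies in the ball exactly when $\langle x,w\rangle=0$. Given any $\vec\alpha$, choose a unit vector $x_0$ orthogonal to the first disturbance $v_0$ of each of the $K_0$ samples in $\alpha_0$. Then SMPS approves $x_0$. However, $\langle x_0,w_0\rangle\ne0$ almost surely, so $x_1$ is almost surely unsafe. ∎

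*Proof of Proposition V.2:* Let the $\alpha_t$ be i.i.d. uniform on $[0,1]$ and independent of $\vec w$. Approve $x$ on step $t$ if and only if $\alpha_t<(1-p(x))^{K_t}$. Given the past, this rule approves $x_t$ with the same probability as SMPS, which proves (i).

With probability at least $1-\delta$, we have $\alpha_t\ge\delta_t$ for all $t$. On this event, (1) shows that every state approved on step $t$ has $p(x)<\epsilon_t$, so $r_t\le\epsilon_t$ for all $t$ and all $x_0\in\mathcal X_0$. The proof of (3) applies unchanged to this rule, which proves (ii). ∎
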